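# Which network learns most precisely? Distance and strategic experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the precision of learning depends on the whole pattern of distances in a network of experimenting agents. The model is a continuous-time version of Wuggenig (2015) in which effort is unobserved and news needs a fixed time to cross each link. If the prior is optimistic enough relative to this lag, every connected network has a unique pure equilibrium, every additional link makes learning strictly less precise, and the line is the most precise connected network. Up to explicit errors, effort is determined by closeness centrality and precision by average distance. For short lags the line maximizes welfare and the complete network is the worst connected network. Approximate versions of the precision and welfare comparisons hold in the original discrete-time game.

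Key Words: Strategic Experimentation, Delay, Closeness Centrality, Wiener Index

JEL codes: C73, D83, D85

*"Wisely and slow; they stumble that run fast."* William Shakespeare

## 1 Introduction

A laboratory that gives up on a compound does so on the strength of the failures it has heard about. Reports of other failures are still on their way. Once they have arrived, the compound turns out to have been tested more thoroughly than any single laboratory would have tested it. How much more thoroughly depends on who talks to whom.

Wuggenig (2015) identifies this trade-off between the speed and the precision of learning in a bandit game where reports travel one link per period. She solves three networks. The ring generates at least as much experimentation as the complete network, comparisons with the star depend on the parameters, and the star can have several equilibria. General irregular networks are left open. We ask whether the trade-off holds link by link in every network, and at what rate speed is exchanged for precision.

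We answer these questions for a continuous-time version of her game with unobserved effort and pure strategies. The main assumption is that the prior is optimistic enough for experimentation to outlast the transmission of news. For a given number of agents and any prior above the single-agent cut-off, it holds when the lag per link is short. It also holds for any lag when the prior is high.

First, equilibrium is then unique in every connected network, and adding any link strictly raises the probability that a good project is abandoned. Second, for all parameter values this probability is lowest, among connected networks, in the line. Third, the average distance determines the gain in precision to within a factor of two, and an agent's own average distance determines, up to an explicit error, how much longer than others she experiments. Both relations become exact to first order as the lag shrinks. Fourth, for short lags welfare rises with average distance, so that the slowest connected network is the best of all networks even when links are free. For long lags and correspondingly high priors the complete network is the best connected one.

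The paper belongs to the literature that follows Bolton and Harris (1999) and Keller, Rady and Cripps (2005). Bimpikis and Drakopoulos (2014) and Gordon, Marlats and Ménager (2021) show that a delay common to all agents can raise effort. Manso and Pourbabaee (2026) study connectivity in a two-period model with random contacts. In static public goods games, networks often have many equilibria (Bramoullé and Kranton, 2007). Bramoullé, Kranton and D'Amours (2014) obtain uniqueness from an eigenvalue condition and show that links weakly lower the highest equilibrium effort. Ballester, Calvó-Armengol and Zenou (2006) tie effort to Bonacich centrality by splitting payoffs into global substitutes and local complements. A nonlinear split of this kind arises here from the dynamics and leads to closeness centrality instead.

Apart from Wuggenig (2015), the closest work is Board and Meyer-ter-Vehn (2024). Their agents see only the successes of neighbors, so news moves on only when its recipient succeeds herself. They find that information falls with density and that welfare is single-peaked in density. Our reduction to stopping times parallels theirs. Their density comparisons are made within families of networks, such as large random networks. Ours cover every finite connected network and every single link, and they identify the extremal networks.

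Section 2 sets up the game and Section 3 treats the complete network. Section 4 turns to arbitrary networks and Section 5 to the line. Section 6 compares welfare and returns to discrete time. Section 7 discusses the limits of the analysis. The proofs are collected in the appendices.

## 2 Model

### 2.1 The bandit

There are $n\ge2$ agents who discount at rate $r>0$. At each time $t\ge0$ agent $i$ devotes a fraction $\phi_i(t)\in[0,1]$ of her effort to a risky arm and the rest to a safe arm that pays zero. The risky arm is good for everyone with prior probability $p$, and otherwise bad for everyone. Its expected flow payoff is $E_1>0$ if it is good and $E_0<0$ if it is bad. A good arm produces breakthroughs at rate $\lambda\phi_i(t)$, independently across agents, and a bad arm produces none. There is no other source of information. Let

$$\omega=\frac{(1-p)|E_0|}{pE_1},\qquad \alpha=\frac{r}{r+\lambda}.$$

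### 2.2 The network

Agents are the nodes of an undirected network $g$, which is connected unless we say otherwise. Let $d_{ij}$ be the length of a shortest path between $i$ and $j$, and let $D$ be the diameter. News is relayed automatically and takes time $\Delta>0$ per link, so $i$ hears of a breakthrough by $j$ with delay $\Delta d_{ij}$. Define

$$f_i=\frac1n\sum_j d_{ij},\qquad f=\frac1n\sum_i f_i .$$

Up to normalization, $f_i$ is the reciprocal of $i$'s closeness centrality and the average distance $f$ is the Wiener index of $g$.

### 2.3 Plans and equilibrium

An agent who knows of a breakthrough uses the risky arm forever. Her strategy is therefore a *plan*: a measurable function $\phi_i$ giving her effort as long as she has heard nothing. By time $t$ she has learned the outcome of

$$N_i(t)=\sum_j\int_0^{(t-\Delta d_{ij})^+}\phi_j(s)\,ds$$

units of planned experimentation. If the arm is good, she is still uninformed with probability $e^{-\lambda N_i(t)}$. Effort by informed agents does not enter, because the news that informed them reaches $i$ before the results of that effort do. In units of $pE_1$ her payoff is

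$$U_i=\int_0^\infty re^{-rt}\Big[1-(1-\phi_i(t))e^{-\lambda N_i(t)}-\omega\phi_i(t)\Big]dt. \tag{1}$$

An *equilibrium* is a profile of plans, each optimal given the others. This is the natural notion when effort is unobserved. Wuggenig lets efforts be reported as well, although she too derives her cut-offs by holding the efforts of others fixed. When efforts are reported our equilibria remain Nash equilibria, but we do not claim that they are sequentially rational after a deviation.

## 3 Best Replies and the Complete Network

A myopic agent experiments above the belief $p^m$ at which $\omega=1$. A forward-looking agent on her own experiments above the lower belief $p^a$ at which $\alpha\omega=1$. We assume $p>p^a$ throughout, so that she would experiment for the time $T>0$ given by

$$e^{-\lambda T}=\alpha\omega .$$

Let $S$ denote total planned experimentation in the network. A good arm is abandoned with probability $e^{-\lambda S}$. We measure *precision* by

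$$P=e^{\lambda(S-T)},$$

the factor by which this mistake is less likely than for a single agent. Equivalently, $P$ is the odds of $p^a$ divided by the odds of the final posterior.

An agent's incentive to experiment depends on what she knows and on what she expects to hear. A random horizon $\xi$ combines the two. It equals $0$ with probability $\alpha$ and is otherwise exponential with rate $r$.

**Proposition 1.** *An equilibrium exists. In every equilibrium each agent $i$ exerts full effort up to a time $\tau_i$ and none afterwards. A vector $\tau\ge 0$ is an equilibrium if and only if, for all $i$,*

$$E\,e^{-\lambda N_i(\tau_i+\xi)}\le e^{-\lambda T},\quad\text{with equality if }\tau_i>0. \tag{2}$$

*Moreover, in equilibrium $|\tau_i-\tau_j|\le\Delta d_{ij}$ for all $i,j$.*

The last statement says that nobody goes on experimenting after hearing the final results of another agent.

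**Proposition 2.** *For every prior $p>p^a$ the complete network has a unique equilibrium, which is symmetric. No equilibrium of any connected network is less precise.*

## 4 Arbitrary Networks

We call the prior *optimistic for $g$* if

$$T\ge 2nD\Delta. \tag{O}$$

Since $D\le n-1$, a prior that is optimistic for the line is optimistic for every connected network. For $\sigma\in\mathbb R^n$ and a matrix of delays $c$, let

$$z_{ij}(\sigma;c)=\sigma_j+c_{ij}-\sigma_i,\qquad \Psi_i(\sigma;c)=E\exp\Big(\lambda\sum_{j\ne i}\big(z_{ij}(\sigma;c)-\xi\big)^+\Big).$$

**Lemma 1.** *Under (O), every equilibrium satisfies $\tau_i\ge D\Delta$, $0\le z_{ij}(\tau;\Delta d)\le2D\Delta$ and*

$$\Psi_1(\tau;\Delta d)=\dots=\Psi_n(\tau;\Delta d)=P. \tag{3}$$

In equilibrium $z_{ij}$ is the part of $j$'s experimentation that $i$ has not yet heard about when she stops. Thus $\Psi_i$ is an index of the news that is outstanding at that moment, and equilibrium equalizes this index across agents.

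Equation (3) splits the problem in two. The equality of the indices involves only differences between stopping times, and their common value then fixes the total. Although efforts are strategic substitutes, the first part behaves like a game of complements. If $j$ stops later, then $i$ has more news outstanding and must also stop later to restore her index.

**Proposition 3.** *Under (O) the equilibrium is unique. Its precision is*

$$P(g)=\min_{\sigma\in\mathbb R^n}\max_i\Psi_i(\sigma;\Delta d). \tag{4}$$

*The differences $\tau_i-\tau_j$ are the same for all optimistic priors. For any other prior $p>p^a$, every equilibrium has precision at most $P(g)$.*

Formula (4) is of the Collatz–Wielandt type, and its proof uses the comparison argument of nonlinear Perron–Frobenius theory (see Gaubert and Gunawardena, 2004). The same argument shows that the trade-off between speed and precision applies to each link separately.

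**Proposition 4.** *If $g'$ is obtained from the connected network $g$ by adding a link, then $P(g')<P(g)$. Hence, under (O), the link strictly lowers total experimentation.*

**Remark 1.** *Some assumption like (O) is needed. Fix $r$, $\lambda$ and $\Delta$. If $m$ is large and $p$ is close enough to $p^a$, the complete bipartite network with $m$ agents on each side has at least three equilibria. In two of them only one side experiments. Adding links within one side yields a network with an equilibrium that is more precise than the symmetric equilibrium of the original network.*

We now turn to the rate at which speed is exchanged for precision. Let

$$\eta=1-e^{-2\lambda D\Delta},\qquad\text{so that}\qquad \eta<\min\{1,\,2\lambda D\Delta\}.$$

**Proposition 5.** *For every connected network,*

$$\alpha\big(e^{\lambda nf\Delta}-1\big)\le P(g)-1\le(1+\eta)\,\alpha\big(e^{\lambda nf\Delta}-1\big). \tag{5}$$

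*Under (O) the equilibrium stopping times satisfy*

$$\big|\tau_i-\tau_j-\Delta(f_i-f_j)\big|\le\eta\min\Big\{f\Delta,\ \frac1{\lambda n}\Big\}. \tag{6}$$

By (5), the measure of speed that matters for precision is the average distance. All other features of the network together change the gain $P-1$ by a factor of less than two, whatever the number of agents.

By (6), an agent who is on average one link further from everyone experiments about one lag longer. The error is of order $\Delta^2$ for short lags, and it is always below $2D/n$ lags. It is therefore also small in large networks with a small diameter.

## 5 The Line Network

Proposition 4 implies that the most precise connected network is a tree. It does not rank trees, since none contains another. The line has the largest average distance (Entringer, Jackson and Snyder, 1976), but the two sides of (5) can be too far apart to separate it from its nearest rivals. The ranking is nevertheless exact.

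**Proposition 6.** *For all $r$, $\lambda$ and $\Delta$, and every connected network $g$ that is not a line, $P(g)<P(\mathrm{line})$.*

The proof rests on two facts. Formula (4) is convex in the matrix of distances. Moreover, the distances in any tree other than the line are bounded by a weighted average of the distances in two trees with fewer leaves. The operation that produces these trees reverses the tree shift of Csikvári (2010). A linear relative of Proposition 6 is the theorem of Ruzieh and Powers (1990) that the line maximizes the largest eigenvalue of the distance matrix.

**Example 1.** Let $n=12$, $\lambda=0.2$, $r=0.1$, $\Delta=0.05$, $E_1=-E_0$ and $p=0.96$. Then $T\approx21.4$, and (O) holds for every connected network. Inequality (5) gives the following intervals.

| Network | $f$ | Precision |
|---|---|---|
| Complete | $(n-1)/n$ | $[1.038,\ 1.040]$ |
| Star | $2(n-1)^2/n^2$ | $[1.074,\ 1.078]$ |
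| Ring | $\lfloor n^2/4\rfloor/n$ | $[1.144,\ 1.161]$ |
| Line | $(n^2-1)/(3n)$ | $[1.203,\ 1.244]$ |

## 6 Welfare Analysis

Welfare is $W=\sum_iU_i$, and links are free. A slow network produces more information but delivers it later. For short lags the two effects are of different orders.

**Proposition 7.** *Fix $n$, $r$, $\lambda$, a prior $p>p^a$ and a connected network. As $\Delta\to0$,*

$$U_i=1-\omega+\omega e^{-rT/n}\Big(1-\alpha+\alpha\lambda\big[\alpha(n-1)f-(f_i-f)\big]\Delta\Big)+O(\Delta^2). \tag{7}$$

**Corollary 1.** *Fix $n\ge3$, $r$, $\lambda$ and $p>p^a$. For all sufficiently small $\Delta$:*

*(i) of two connected networks, the one with the larger average distance has higher welfare;*

*(ii) the line is the unique best network, connected or not, and the complete network is the unique worst connected network;*

*(iii) if $2\alpha(n-1)>1$, every agent strictly prefers the line to the complete network.*

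Late news costs nothing to an agent who is still using the risky arm. It hurts only if it is in transit after she has stopped. This happens with probability of order $\Delta$ and lasts for a time of order $\Delta$, so the loss is of second order. The additional experimentation is of first order, and each unit of it benefits $n-1$ other agents. Since the line is a tree, it remains the best connected network when links are costly.

For long lags the trade-off is resolved the other way.

**Proposition 8.** *Consider priors with $T\ge2n(n-1)\Delta$. The welfare ranking of connected networks is the same for all of them. If $\Delta$ exceeds a threshold that depends only on $n$, $r$ and $\lambda$, the complete network is the unique best connected network.*

### 6.1 The discrete-time game

In Wuggenig's game the discount factor is $\delta$, and effort $\phi$ on a good arm succeeds with probability $\pi\phi$, where $0<\pi<1$. Neighbors see an outcome at the end of the period, and each further link adds one period. Experiments are now lumpy and equilibrium need not be unique. Still, average distance governs precision up to about one period.

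Put $q=1-\pi$ and count effort $\phi$ as $\ln(1-\pi\phi)/\ln q$ experiments. Let $S$ be the total number of experiments if no breakthrough occurs, and let

$$\hat\alpha=\frac{1-\delta}{1-\delta+\delta\pi}.$$

The single-agent cut-off $p^a$ now solves $\hat\alpha\omega=1$, so precision is $P=\hat\alpha\omega q^{-S}$. A *stopping equilibrium* is an equilibrium in plans in which each agent exerts full effort for some periods, then partial effort for at most one period, and then none.

**Proposition 9.** *Consider the discrete-time game on a connected network with $\omega\le q^{nD}$.*

*(i) Take any pure strategy profile, with efforts reported or not, on whose path agents use only the risky arm at beliefs above $p^m$ and only the safe arm at beliefs below $p^a$. Then*

$$\hat\alpha\,q^{-(nf-n+1)}\le P\le q^{-(nf+1)}.$$

*(ii) Stopping equilibria exist, and each of them satisfies*

$$1+\hat\alpha\big(q^{-(nf-n+1)}-1\big)\le P\le\frac{1+(2-q^{2D})\,\hat\alpha\,(q^{-nf}-1)}{q}.$$

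*(iii) Let $\delta=e^{-r\Delta}$ and $q=e^{-\lambda\Delta}$, and fix $p>p^m$. Suppose two connected networks satisfy $f(g)-f(g')>1+\lambda/(rn)$. Then, for small $\Delta$, every stopping equilibrium of $g$ yields higher welfare than every stopping equilibrium of $g'$.*

Part (i) does not depend on the equilibrium concept, and it covers cut-off strategies of the kind Wuggenig reports. To illustrate part (iii), let $n=25$ and $\lambda\le25r$. With short periods the line then beats the ring, and the ring beats both the star and the complete network. Her Proposition 7, in which the ring never beats the complete network, concerns priors at which experimentation lasts a single period.

## 7 Discussion

When experimentation outlasts transmission, all agents stop with the same index of news outstanding. This one condition makes irregular networks as tractable as regular ones. Every agent experiments, and position determines only how long. In continuous time, complete free-riding requires a prior that violates (O).

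Two limitations should be kept in mind. Condition (O) is sufficient and is not claimed to be sharp, and for a fixed prior and lag it fails in large populations. Without it, Propositions 2, 3 and 6 still bound the precision of every equilibrium from both sides, but we do not know whether the line remains the most precise network. Also, agents who see each other's efforts may shirk in order to keep others optimistic. Only Proposition 9(i) allows for such behavior.

## A Appendix

**Proof of Proposition 1.** Fix the plans of the agents $j\neq i$. Let $X(t)=\int_0^t\phi_i$ and write $e^{-\lambda N_i(t)}=e^{-\lambda X(t)}R(t)$. The function $R$ is continuous, positive, nonincreasing and independent of $\phi_i$. On $(0,\infty)$ the horizon $\xi$ has density $\alpha\lambda e^{-ru}$. Hence

$$h(t):=R(t)+\lambda\int_0^\infty e^{-ru}R(t+u)\,du=\frac1\alpha E\,R(t+\xi).$$

Insert $e^{-\lambda X(t)}=1-\int_0^t\lambda\phi_ie^{-\lambda X}$ into the term $\int re^{-rt}e^{-\lambda X}R$ of (1) and change the order of integration. This gives

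$$U_i=C+\int_0^\infty re^{-rt}\phi_i(t)\big[e^{-\lambda X(t)}h(t)-\omega\big]dt,$$

where $C$ does not depend on $\phi_i$. Since $X(t)\le t$ and $h$ is nonincreasing, the substitution $y=X(t)$ yields

$$U_i-C\le\int_0^{X(\infty)}re^{-ry}\big[e^{-\lambda y}h(y)-\omega\big]^+dy .$$

The expression $e^{-\lambda y}h(y)-\omega$ is strictly decreasing and is nonpositive at $T$. Let $\tau_i$ be its zero, or $\tau_i=0$ if it is negative throughout. Stopping at $\tau_i$ attains the largest possible value of the bound. Any optimal plan must therefore have $X(\infty)=\tau_i$ and $X(t)=t$ almost everywhere on $\{\phi_i>0\}$. So stopping at $\tau_i$ is the unique best reply up to null sets, which proves (2). The best reply lies in $[0,T]$ and is continuous in the other stopping times. Brouwer's theorem gives existence.

With stopping times,

$$N_i(t)=\sum_k\min\{\tau_k,(t-\Delta d_{ik})^+\}. \tag{8}$$

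Suppose $\tau_i>\tau_j+\Delta d_{ij}$. By the triangle inequality, $N_i(\tau_i+u)\ge N_j(\tau_j+u)$ term by term for all $u\ge0$. At $u=0$ the inequality is strict for the term $k=i$. As $\xi$ has an atom at zero and $\tau_i>0$,

$$Ee^{-\lambda N_j(\tau_j+\xi)}>Ee^{-\lambda N_i(\tau_i+\xi)}=e^{-\lambda T},$$

which contradicts (2). ∎

**Proof of Proposition 2.** Suppose $\tau_i<\tau_j$ in an equilibrium of the complete network. Agents $i$ and $j$ together contribute

$$\min\{\tau_i+\tau_j,\ \tau_i+(\tau_i+u-\Delta)^+\}$$

to $N_i(\tau_i+u)$. This is at most their contribution to $N_j(\tau_j+u)$, and strictly less at $u=0$. Every other agent also contributes weakly less to $N_i(\tau_i+u)$. As before, this contradicts (2). So equilibria are symmetric.

Let

$$M(s,u)=\min\{ns,\ s+(n-1)(s+u-\Delta)^+\},\qquad H(s)=Ee^{-\lambda M(s,\xi)}.$$

The function $H$ is strictly decreasing with $H(0)=1$. The common stopping time is thus the unique root $s^c$ of $H(s)=e^{-\lambda T}$.

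In any equilibrium of any network, an agent $i$ with $\tau_i\le S/n$ has $N_i(\tau_i+u)\le M(S/n,u)$. By (2), $H(S/n)\le e^{-\lambda T}$, so $S\ge ns^c$. ∎

**Proof of Lemma 1.** Since $N_i\le S$, condition (2) gives $S\ge T$. By Proposition 1, $S\le n\tau_i+nD\Delta$. Hence (O) implies $\tau_i\ge D\Delta$. The bounds on $z_{ij}$ also follow from Proposition 1. Now (8) becomes

$$N_i(\tau_i+u)=S-\sum_{j\ne i}(z_{ij}-u)^+\qquad(u\ge0), \tag{9}$$

and (2), which holds with equality, becomes (3). ∎

**Lemma 2.** *Let $\tau$ be an equilibrium under (O), with precision $P$. Suppose that $c_{ij}\ge\Delta d_{ij}$ for all $i\ne j$ and that $\Psi_i(\sigma;c)\le P$ for all $i$. Then $\sigma-\tau$ is a constant vector and $c_{ij}=\Delta d_{ij}$ for all $i\neq j$.*

*Proof.* Let $i$ maximize $\tau_i-\sigma_i$. Then $\sigma_j-\sigma_i\ge\tau_j-\tau_i$ for all $j$, so

$$z_{ij}(\sigma;c)\ge z_{ij}(\tau;\Delta d)\ge0.$$

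Because $\xi$ has an atom at zero, a strict first inequality for some $j$ would give $\Psi_i(\sigma;c)>\Psi_i(\tau;\Delta d)=P$. Hence $\sigma_j-\sigma_i=\tau_j-\tau_i$ and $c_{ij}=\Delta d_{ij}$ for all $j\ne i$. Thus $\sigma-\tau$ is constant. Every agent is then a maximizer, and the argument applies to each of them. ∎

**Proof of Proposition 3.** By Lemma 2 no $\sigma$ has $\max_i\Psi_i(\sigma;\Delta d)<P$, and by (3) the value $P$ is attained. This proves (4).

Two equilibria, for the same or for different optimistic priors, therefore have the same precision. By Lemma 2 they differ by a constant. If the prior is the same, they also have the same total $S=T+\lambda^{-1}\ln P$, so they coincide.

Now let $\tau$ be an equilibrium for any prior, and let $\sigma$ attain (4). The set $A=\{j:\tau_j>0\}$ is nonempty since $S\ge T$. Let $i$ maximize $\tau_i-\sigma_i$ over $A$. By (8),

$$S-N_i(\tau_i+u)\le\sum_{j\in A\setminus\{i\}}(\tau_j+\Delta d_{ij}-\tau_i-u)^+\le\sum_{j\ne i}\big(z_{ij}(\sigma;\Delta d)-u\big)^+ .$$

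Equality in (2) gives $P\le\Psi_i(\sigma;\Delta d)\le P(g)$. ∎

**Proof of Proposition 4.** The distances satisfy $d'\le d$ and $d'\ne d$. Take a prior that is optimistic for $g$, and hence for $g'$. Let $\sigma$ be the equilibrium of $g$. If $P(g)\le P(g')$, then Lemma 2, applied to $g'$ with $c=\Delta d$, gives $d=d'$. This is a contradiction. ∎

**Proof of Remark 1.** Let $x=\Pr(\xi>\Delta)$ and $y=\Pr(\xi>2\Delta)<x$. Choose $m$ so that $b:=mx$ exceeds $a:=1+(m-1)y$.

Suppose one side stops at $s$ and the other at $0$. As $s\to0$, the left side of (2) equals $1-\lambda as+o(s)$ for active agents and $1-\lambda bs+o(s)$ for idle agents. For small $T$, choose $s\sim T/a$ so that (2) holds with equality for active agents. It then holds strictly for idle agents. Either side can be the active one, which gives two equilibria with $S\sim mT/a$.

There is also a symmetric equilibrium, with $S\sim2mT/(a+b)<mT/a$. Links within the idle side change no distance to an active agent, so the one-sided equilibrium survives them. ∎

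**Proof of Proposition 5.** Take an optimistic prior and write $z_{ij}=z_{ij}(\tau;\Delta d)$. Let

$$Z_i=\sum_{j\ne i}z_{ij}=S-n\tau_i+n\Delta f_i . \tag{10}$$

The $Z_i$ have mean $nf\Delta$. The sum $\sum_{j\neq i}(z_{ij}-u)^+$ is at most $(Z_i-u)^+$ and vanishes for $u\ge2D\Delta$. Also,

$$e^{\lambda(Z_i-u)^+}-1\le e^{-\lambda u}(e^{\lambda Z_i}-1).$$

Since $\xi$ has mass $\alpha$ at zero and density at most $\alpha\lambda$ elsewhere, (3) gives, for every $i$,

$$\alpha(e^{\lambda Z_i}-1)\le P-1\le\alpha(e^{\lambda Z_i}-1)\Big(1+\int_0^{2D\Delta}\lambda e^{-\lambda u}du\Big).$$

The last factor is $1+\eta$. Use the left inequality for the largest $Z_i$ and the right inequality for the smallest. This gives (5), and also

$$e^{\lambda Z_{\max}}-1\le(1+\eta)(e^{\lambda Z_{\min}}-1).$$

The right side is at most $e^{(1+\eta)\lambda Z_{\min}}-1$ by Bernoulli's inequality. It is also at most $e^{\eta+\lambda Z_{\min}}-1$. Hence

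$$Z_{\max}-Z_{\min}\le\eta\min\{nf\Delta,\ 1/\lambda\}.$$

Together with (10), this is (6). ∎

**Lemma 3.** *Let $g$ be a tree that is not a line. There are trees $g'$ and $g''$ on the same nodes, each with fewer leaves, and $\theta\in(0,1)$ such that $d\le\theta d'+(1-\theta)d''$, with strict inequality for some pair.*

*Proof.* Root the tree anywhere, and among the nodes of degree at least three let $v$ be one furthest from the root. At least two branches at $v$ are paths that start at $v$ and end in a leaf. Two of them form a path $v_0,\dots,v_m$ with $v=v_k$ and $0<k<m$. Let $B$ be the nonempty set of remaining nodes.

Obtain $g'$ by moving all links between $v$ and $B$ from $v$ to $v_0$. Obtain $g''$ by moving them to $v_m$. Each of these trees has one leaf fewer than $g$. Distances within $B$ and within the path do not change.

If a node of $B$ is at distance $\ell$ from $v$ in $g$, its distances to $v_s$ in $g$, $g'$ and $g''$ are $\ell+|s-k|$, $\ell+s$ and $\ell+m-s$. With $\theta=1-k/m$,

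$$\theta s+(1-\theta)(m-s)\ge|\theta s-(1-\theta)(m-s)|=|s-k|.$$

The inequality is strict at $s=k$. ∎

**Proof of Proposition 6.** By Proposition 4 it suffices to consider a tree $g$ that is not a line. Take a prior that is optimistic for all connected networks. Let $\tau'$ and $\tau''$ be the equilibria of the trees in Lemma 3, and put

$$\sigma=\theta\tau'+(1-\theta)\tau'',\qquad c=\Delta\big(\theta d'+(1-\theta)d''\big).$$

Each $\Psi_i$ is jointly convex in $(\sigma,c)$. Hence

$$\Psi_i(\sigma;c)\le\theta P(g')+(1-\theta)P(g'')\quad\text{for all }i.$$

If the right side were at most $P(g)$, Lemma 2 would give $c=\Delta d$, contrary to Lemma 3. So $P(g)<\max\{P(g'),P(g'')\}$. Induction on the number of leaves completes the proof. ∎

## B Welfare Analysis

**Proof of Proposition 7.** Condition (O) holds for small $\Delta$. By (1) and (9),

$$U_i=1-\omega+e^{-r\tau_i}\big(\omega-e^{-\lambda S}L_i\big),\qquad L_i=\int_0^\infty re^{-ru}e^{\lambda\sum_{j\ne i}(z_{ij}-u)^+}du. \tag{11}$$

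The second exponent is $O(\Delta)$ and vanishes for $u\ge2D\Delta$, so $L_i=1+O(\Delta^2)$. Proposition 5 gives

$$S=T+\alpha nf\Delta+O(\Delta^2),\qquad \tau_i=T/n+(\alpha f+f_i-f)\Delta+O(\Delta^2).$$

Substitute these into (11) and use $e^{-\lambda T}=\alpha\omega$. The coefficient of $\Delta$ is

$$\omega e^{-rT/n}\big[\alpha^2\lambda nf-r(1-\alpha)(\alpha f+f_i-f)\big].$$

Since $r(1-\alpha)=\alpha\lambda$, this is (7). ∎

**Proof of Corollary 1.** There are finitely many networks, so it is enough to compare leading terms. Summing (7) over $i$ gives (i).

The complete network uniquely minimizes $f$. Deleting a link without disconnecting the network raises $f$, so by Lemma 3 the line uniquely maximizes it. In a disconnected network, an agent in a component of size $m<n$ has limit payoff $1-\omega+(1-\alpha)\omega e^{-rT/m}$. This is strictly below the limit payoff in a connected network, which proves (ii).

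Passing from the complete network to the line raises $f$ by $(n-1)(n-2)/(3n)$. In the line, $f_i-f$ is largest at the two ends, where it equals $(n-1)(n-2)/(6n)$. Part (iii) now follows from (7). ∎

**Proof of Proposition 8.** Write (11) as

$$U_i=1-\omega+\omega e^{-rT/n}\,V_i,\qquad V_i=e^{-r(\tau_i-T/n)}\big(1-\alpha L_i/P\big).$$

By Proposition 3, $V_i$ does not depend on the prior. This proves the first claim.

Now let $\Delta\to\infty$. The triangle inequality gives $f_i-f_j\le(n-2)d_{ij}/n$. By (6),

$$z_{ij}\ge 2\Delta/n-1/(\lambda n)\to\infty\qquad(j\ne i).$$

Hence

$$L_ie^{-\lambda Z_i}=\int_0^\infty re^{-ru}e^{-\lambda\sum_{j\ne i}\min\{z_{ij},u\}}du\to\beta:=\frac r{r+(n-1)\lambda}.$$

Equation (3) reads $P=\alpha e^{\lambda Z_i}+(1-\alpha)L_i$. So $Pe^{-\lambda Z_i}\to\gamma:=\alpha+(1-\alpha)\beta$, and $1-\alpha L_i/P\to1-\alpha\beta/\gamma>0$. By (10),

$$\ln P-\lambda Z_i=\lambda n\,(\tau_i-T/n-\Delta f_i).$$

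It follows that $V_i=(K+o(1))e^{-r\Delta f_i}$, where $K>0$ is the same for all agents and networks. We have $f_i=(n-1)/n$ if $i$ is linked to everyone and $f_i\ge1$ otherwise. An incomplete network has at most $n-2$ agents of the first kind. For large $\Delta$ it therefore has a smaller $\sum_iV_i$ than the complete network. ∎

**Proof of Proposition 9.** Define $K^m$ and $K^a$ by $q^{K^m}=\omega$ and $q^{K^a}=\hat\alpha\omega$. Then $K^m\ge nD$ and $P=q^{K^a-S}$.

Let $M_j(t)$ be the number of $j$'s experiments in the first $t$ periods if no breakthrough occurs, with $M_j(t)=0$ for $t\le0$. An agent who has heard of no breakthrough has seen only this path. After $t$ periods she knows of

$$N_i(t)=M_i(t)+\sum_{j\ne i}M_j(t-d_{ij}+1)$$

failures. Her belief is above $p^m$ if $N_i(t)<K^m$, and below $p^a$ if $N_i(t)>K^a$.

*(i)* Let $a_i$ be the first $t$ with $N_i(t)\ge K^m$. Agent $i$ exerts full effort in the first $a_i$ periods, so $a_i$ is finite. Also $a_i\ge D$, because $N_i(t)\le nt$. For $t\ge0$ we have $M_j(\infty)-M_j(t)\ge a_j-t$. Therefore

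$$S-K^m\ge S-N_i(a_i)\ge\sum_{j\ne i}(a_j-a_i+d_{ij}-1).$$

Averaging over $i$ gives $S-K^m\ge nf-n+1$, which is the lower bound.

The upper bound is trivial if $S\le K^a$. Otherwise let $b_i$ be the first $t$ with $N_i(t)>K^a$. Agent $i$ does not experiment after period $b_i$. The triangle inequality gives $N_i(t+d_{ij})\ge N_j(t)$, so $b_j-b_i+d_{ij}\ge0$. Therefore

$$S-K^a\le S-N_i(b_i-1)\le1+\sum_{j\ne i}(b_j-b_i+d_{ij}).$$

Averaging over $i$ gives $S-K^a\le nf+1$.

*(ii)* Describe a stopping plan by $\tau_j=M_j(\infty)$. Let $\hat\xi$ equal $0$ with probability $\hat\alpha$, and equal $u=1,2,\dots$ with probability $\hat\alpha\pi\delta^u$. For real $t\ge 0$ put

$$R_i(t)=q^{\sum_{j\ne i}\min\{\tau_j,(t-d_{ij}+1)^+\}},\qquad h_i(t)=\frac1{\hat\alpha}E\,R_i(t+\hat\xi).$$

The function $q^th_i(t)$ is continuous and strictly decreasing, and it lies between $q^{nt}$ and $q^t/\hat\alpha$. So $q^th_i(t)=\omega$ has a unique root $\sigma_i\in[D,K^a]$, which is continuous in $\tau_{-i}$.

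Let $x_t$ be $i$'s effort in period $t+1$. Rearranging her payoff as in the proof of Proposition 1 gives

$$U_i=C+(1-\delta)\sum_{t\ge0}\delta^tx_t\Big[h_i(t)\prod_{s<t}(1-\pi x_s)-\omega\Big]. \tag{12}$$

For a plan with efforts in $\{0,1\}$ and experiments at dates $t_0<t_1<\dots$, the sum equals

$$\sum_k\delta^{t_k}[q^kh_i(t_k)-\omega]\le\sum_{k\ge0}\delta^k[q^kh_i(k)-\omega]^+ .$$

Since (12) is affine in each $x_t$, the bound holds for all plans. The stopping plan $\tau_i$ attains it exactly when $\lceil\sigma_i\rceil\le\tau_i\le\lfloor\sigma_i\rfloor+1$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem on $[0,K^a+1]^n$ gives existence.

In any stopping equilibrium $\varepsilon_i:=\tau_i-\sigma_i$ lies in $[0,1]$. Since $\sigma_i\ge D$, the equation for $\sigma_i$ reads

$$P=q^{-\varepsilon_i}\,E\,q^{-\sum_{j\ne i}(y_{ij}-\hat\xi)^+},\qquad y_{ij}=\sigma_j-\sigma_i+d_{ij}-1+\varepsilon_j . \tag{13}$$

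By averaging, some $i$ has $\sum_{j\ne i}y_{ij}\ge nf-n+1$. The atom of $\hat\xi$ at zero then gives the lower bound.

For the upper bound let $i$ maximize $\sigma_i-f_i$. Then $y_{ij}\le f_j-f_i+d_{ij}$. The numbers on the right lie in $[0,2D]$ and sum to $nf$. As in the proof of Proposition 5,

$$qP-1\le\hat\alpha(q^{-nf}-1)\Big(1+\pi\sum_{u=1}^{2D}q^u\Big)\le(2-q^{2D})\,\hat\alpha\,(q^{-nf}-1).$$

*(iii)* As $\Delta\to0$, the condition $\omega\le q^{nD}$ eventually holds, $\hat\alpha\to\alpha$ and $\Delta K^a\to T$. Since $\ln P=\lambda\Delta(S-K^a)$, part (ii) gives, uniformly over stopping equilibria,

$$\alpha(nf-n+1)+o(1)\le S-K^a\le1+\alpha nf+o(1).$$

The assumption on $f(g)-f(g')$ says that the lower bound for $g$ exceeds the upper bound for $g'$ in the limit. So the difference $S-S'$ between the two totals is positive and bounded away from zero.

Because $P=1+O(\Delta)$, equation (13) bounds every $y_{ij}$ from above. Hence all differences $\tau_i-\tau_j$ are $O(1)$. There are thus only $O(1)$ periods in which $i$ exerts less than full effort and has not yet heard everything. Each has weight $O(\Delta)$, and in each her probability of being uninformed about a good arm is $q^S+O(\Delta)$. Her normalized discounted effort is $1-\delta^{\tau_i}+O(\Delta^2)$. It follows that

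$$U_i=1-\omega+\delta^{\tau_i}(\omega-q^S)+O(\Delta^2).$$

The deviations $\tau_i-S/n$ sum to zero, so

$$W=n\,w(\Delta S/n)+O(\Delta^2),\qquad w(t)=1-\omega+e^{-rt}(\omega-e^{-\lambda nt}).$$

Finally, $w'(T/n)=\alpha\lambda(n-1)\omega e^{-rT/n}>0$. Therefore

$$W(g)-W(g')=\big(w'(T/n)+o(1)\big)\Delta(S-S')+O(\Delta^2),$$

which is positive for small $\Delta$. ∎
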